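\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Cor}[Lemma]{Corollary}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\SB}{\textit{SB}}
\newcommand{\eps}{\varepsilon}

\title{Master Algorithms for Countably Many Experts\\
and Losses of Unknown Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a bandit master algorithm for countable expert classes which
(a) is told nothing about the size of the nonnegative losses, (b) lets this
size vary arbitrarily in time and have heavy tails, and (c) has high
probability regret bounds against an adaptive adversary. If the losses happen
to be bounded by $B_t$, the regret to an expert of prior weight $w$ is
$O\big(\frac1w\sqrt{\ln(3/\delta)\sum_tB_t^2}\big)$ with probability
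$1-\delta$. For $n$ experts with uniform prior, the algorithm attains the
minimax regret up to a universal constant, simultaneously for \emph{every}
sequence of loss bounds or tail bounds. Hence knowing this sequence is worth
only a constant factor. We also determine exactly which sequences $B_t$ permit
almost sure asymptotic optimality. Finally, we apply the results to active
experts problems with control periods of unknown length.
\end{abstract}

\section{Introduction}

In the nonstochastic bandit problem \cite{Auer}, a master follows one expert
per round and observes only that expert's loss. For $n$ experts and losses in
$[0,1]$, the optimal expected regret to a fixed expert after $T\ge n$ rounds is
of order $\sqrt{nT}$ \cite{AB}. Poland and Hutter \cite{PH} extended the problem
to countably many experts with prior weights $w^i$, and to losses bounded by a
known, slowly growing sequence $B_t$. For $B_t=t^{1/16}$, their main result
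\cite[Thm.~11, Cor.~12]{PH} gives regret
$O((w^i)^{-22}+T^{7/8}\sqrt{\ln T})$ with high probability. The exponent for
countable classes was later lowered to $\frac23+\eps$ \cite{PH2} and then to
$\frac12+\eps$ \cite{Poland}.

Unbounded losses have since been studied mainly for finite classes
\cite{Allenberg,HS,PA}. The results closest to ours are the following. Without
knowing $B_t$, Chen and Zhang obtain expected regret $\sqrt{n\sum_tB_t^2}$, up to
logarithmic factors, against an oblivious adversary \cite{CZ1}. Against an
adaptive adversary they obtain a high probability bound of order
$\max_tB_t\sqrt{nT\ln(n/\delta)}$, which also covers signed losses \cite{CZ2}.
For random nonnegative losses with $\alpha$th moments at most $\sigma^\alpha$,
Huang, Dai and Huang \cite{HDH} reach expected regret
$O(\sigma n^{1-1/\alpha}T^{1/\alpha})$ without knowing $\alpha\in(1,2]$ or
$\sigma$. Nearly optimal high probability bounds are available if both
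parameters are known \cite{CZJ}.

Each of these bounds measures the losses by one particular norm. Here we
identify the quantity which governs the regret for all loss sizes. Suppose the
losses in round $t$ are stochastically dominated by $B_t$, a constant or a random
variable, and let
\begin{equation}\label{eq:K}
K(m)=\inf_{a>0}\{ma+\Phi(a)\},\qquad
\Phi(a)=\sum_{t=1}^T\E\min\{B_t,B_t^2/a\}.
\end{equation}
Write $\Lambda=\ln\frac3\delta$. We show that for $n\ge2$ experts and
$\delta\le\frac1{16}$, the best regret achievable with probability $1-\delta$
lies between $K(n\Lambda)/896$ and $72K(n\Lambda)$. The lower bound holds for
each single sequence $(B_t)$, even for masters which know it. The upper bound
is attained by one algorithm which knows neither $(B_t)$ nor $T$. For example,
let the $B_t$ be the numbers $(T/t)^{2/3}$ in any order, and fix $\delta$. Then
our bound is $O(n^{1/3}T^{2/3})$, while those of \cite{CZ1} and \cite{CZ2} are at
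least of order $n^{1/2}T^{2/3}$ and $n^{1/2}T^{7/6}$.

The algorithm works for any prior on a countable class, with regret at most
$60K(2\Lambda)/w^i$. This removes the knowledge of $B_t$ from the main theorem
of \cite{PH} and the $\eps$ from the rate of \cite{Poland}. A single tuning is
asymptotically optimal whenever $B_t=o(\sqrt{t/\ln\ln t})$, and no master can
replace this $o$ by $O$.

Section~\ref{sec:alg} describes the game and the algorithm, and
Section~\ref{sec:upper} proves the regret bounds. Lower bounds and the exact
condition for asymptotic optimality follow in Section~\ref{sec:lower}. We turn
to active experts problems in Section~\ref{sec:active} and to open questions
in Section~\ref{sec:disc}.

\section{The Algorithm}\label{sec:alg}

There are $n\in\mathbb N\cup\{\infty\}$ experts with weights $w^i>0$. We assume
$\sum_iw^i=1$, since normalizing a smaller sum only improves the bounds. In
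round $t$ the adversary, who knows the whole past, chooses a distribution for
the loss vector $\ell_t\in[0,\infty)^n$, with finite means $\mu_t^i$. Then
$\ell_t$ is drawn. The master independently draws an expert $I_t$ and observes
only $x_t=\ell_t^{I_t}$. The \emph{regret} is
\[
R_T^i=\sum_{t=1}^T(\mu_t^{I_t}-\mu_t^i).
\]
If the adversary uses point masses, this is the game of \cite{PH}, and $R_T^i$
is the actual difference of cumulative losses. A master is
\emph{asymptotically optimal} if $\limsup_TR_T^i/T\le0$ a.s.\ for all $i$.

We write $\E_t$ and $\Prob_t$ for conditioning on everything up to and
including the adversary's choice of distribution in round $t$. Subscripts $1{:}t$
and ${<}t$ denote sums over time, and $x\wedge a=\min\{x,a\}$. At a level $a>0$,
the size of the losses is measured by
\[
\varphi_a(x)=\min\{x,x^2/a\},\qquad
f_t(a)=\sup_j\E_t\varphi_a(\ell_t^j),\qquad F_T(a)=\sum_{t=1}^Tf_t(a).
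\]
An \emph{envelope} is a sequence of random variables $B_t\ge0$ with finite means
such that $\Prob_t[\ell_t^j>y]\le\Prob[B_t>y]$ for all $t,j,y$. Only the laws of
the $B_t$ matter, and for constants $B_t$ this says $\ell_t^j\le B_t$. An
envelope implies $F_T\le\Phi$, with $\Phi$ as in (\ref{eq:K}). The master is
given none of these quantities.

Our algorithm ``Squared Barrier'' (\SB) has three ingredients. The first turns
estimated cumulative losses $L\ge0$ and a \emph{scale} $\theta>0$ into weights.
Let $\lambda=\lambda(L,\theta)$ be the number below $\min_j\{\theta/w^j+L^j\}$
for which
\begin{equation}\label{eq:bar}
u^j(L,\theta)=\frac{\theta}{\theta/w^j+L^j-\lambda}
\qquad\text{satisfies}\qquad\sum_ju^j(L,\theta)=1 .
\end{equation}
Below that minimum the series converges and is continuous and strictly
increasing in $\lambda$. It is at most $1$ at $0$ and unbounded near the minimum.
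So $\lambda(L,\theta)$ exists and is unique. Moreover,
\begin{equation}\label{eq:test}
\text{if at $\lambda'$ all denominators are positive and the sum is at most
$1$, then $\lambda(L,\theta)\ge\lambda'$.}
\end{equation}
For $L=0$ we get $\lambda=0$ and $u=w$, and we use these values also for
$\theta=0$. Experts are sampled in proportion to $(u^j)^2$. The sum in
(\ref{eq:bar}) is a barrier function of the kind used in \cite{BSS}, and the
sampling rule is a relative of the forecaster INF \cite{AB}; see \cite{ALO} for
the connection. Giving each expert its own offset was used for stochastic
bandits in \cite{Lattimore}.

The second ingredient is the implicit exploration estimate of
\cite{Kocak,Neu}, with parameter $w^j/\theta$ for expert $j$.

The third is the choice of the scale. With $h_t\ge1$ as in
Figure~\ref{fig:sb} and $0/0=0$, split the observed loss as
$x_t=z_t(a)+g_t(a)$, where
\[
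z_t(a)=\frac{ax_t}{a+h_tx_t},\qquad g_t(a)=\frac{h_tx_t^2}{a+h_tx_t},\qquad
d_t(a)=-g_t'(a)=\frac{h_tx_t^2}{(a+h_tx_t)^2}.
\]
We will see that at scale $a$, the part $z_t(a)$ is paid for by an increase of
$\lambda$, while $g_t(a)$ enters the regret. Tuning by such observed gaps is the
idea behind AdaHedge \cite{AdaHedge}; compare also \cite{HS,HDH}. Our rule uses
a nondecreasing function $m:(0,\infty)\to[1,\infty)$. For constant $m$, it
selects a scale minimizing $ma+\sum_{s<t}g_s(a)$, which is an empirical version
of (\ref{eq:K}).

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.86\textwidth}
For $t=1,2,3,\ldots$\\
\hspace*{1em}Let $\theta_t=\inf\{a>0:\sum_{s<t}d_s(a)\le m(a)\}$\\
\hspace*{1em}Let $u_t=u(\hat\ell_{<t},\theta_t)$ and
$p_t^j=(u_t^j)^2/\sum_k(u_t^k)^2$\\
\hspace*{1em}Draw $I=I_t$ from $p_t$, follow this expert, and observe $x_t$\\
\hspace*{1em}Let $h_t=(w^I+u_t^I+p_t^I)/p_t^I$\\
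\hspace*{1em}Let $\hat\ell_t^I=\theta_tx_t/(\theta_tp_t^I+w^Ix_t)$ and
$\hat\ell_t^j=0$ for $j\ne I$
\end{minipage}}
\caption{The algorithm \SB\ with prior $w$ and tuning function $m$}
\label{fig:sb}
\end{figure}

Each $d_s$ is nonnegative, nonincreasing, and tends to zero. Hence $\theta_t$
is finite and nondecreasing in $t$, and
\begin{equation}\label{eq:theta}
\sum_{s<t}d_s(y)\le m(y)\qquad\text{for all }y>\theta_t .
\end{equation}
As long as $\theta_t=0$, all estimates vanish, so $u_t=w$ is well defined.

\section{Analysis for Arbitrary Priors}\label{sec:upper}

Fix an expert $i$, a level $a>0$ and $\delta\in(0,1)$, and let
$\Lambda=\ln\frac3\delta>1$. The level occurs only in the analysis. We pass from
the master to the expert along the chain
\begin{equation}\label{eq:chain}
\sum\mu_t^{I_t}\lesssim\sum(x_t\wedge a)\lesssim\sum z_t(a)\lesssim
\sum z_t(\theta_t)\lesssim\hat\ell^i_{1:T}\lesssim\mu^i_{1:T}.
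\end{equation}
Sums run over $t\le T$, and each link holds up to an additive term given by one
lemma. Three links rest on Ville's inequality for nonnegative supermartingales:
if $Y_t$ is adapted and $\E_te^{Y_t}\le1$ for all $t$, then
\begin{equation}\label{eq:ville}
\Prob[\,Y_{1:T}\le\Lambda\text{ for all }T\,]\ge1-\tfrac\delta3 .
\end{equation}

\begin{Lemma}\label{l1}
$\big[\sum\mu_t^{I_t}\lesssim\sum(x_t\wedge a)\big]$
With probability at least $1-\frac\delta3$, for all $T$,
\[\sum\mu_t^{I_t}\le\sum(x_t\wedge a)+F_T(a)+a\Lambda.\]
\end{Lemma}

\begin{proof}
Fix $j$ and let $W=(\ell_t^j\wedge a)/a$. Checking the cases $\ell_t^j\le a$ and
$\ell_t^j>a$ gives $a(W-W^2/2)\ge\ell_t^j-\varphi_a(\ell_t^j)$. Since
$e^{-W}\le1-W+W^2/2$, we get $\ln\E_te^{-W}\le-(\mu_t^j-f_t(a))/a$. As $I_t$ and
$\ell_t$ are conditionally independent, (\ref{eq:ville}) applies to
$Y_t=(\mu_t^{I_t}-f_t(a)-(x_t\wedge a))/a$.
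\end{proof}

The next lemma explains why the number of experts does not appear: the factor
$h_t$ has conditional mean $3$.

\begin{Lemma}\label{l2}
$\big[\sum(x_t\wedge a)\lesssim\sum z_t(a)\big]$
Let $X_t=\min\{1,g_t(a)/a\}$. Then
\[
x_t\wedge a\le z_t(a)+aX_t,\qquad d_t(a)\le X_t,\qquad \E_tg_t(a)\le3f_t(a).
\]
With probability at least $1-\frac\delta3$, we have
$X_{1:T}\le6F_T(a)/a+\Lambda$ for all $T$.
\end{Lemma}

\begin{proof}
The quantity $z_t(a)+aX_t$ equals $x_t$ if $g_t(a)\le a$ and is at least $a$
otherwise. Next, $d_t(a)\le1/h_t\le1$ and $d_t(a)\le g_t(a)/a$. Further,
$g_t(a)\le\min\{x_t,h_tx_t^2/a\}\le h_t\varphi_a(x_t)$, so
\[
\E_tg_t(a)\le\sum_j(w^j+u_t^j+p_t^j)\,\E_t\varphi_a(\ell_t^j)\le3f_t(a).
\]
Finally, $e^{X_t}\le1+2X_t$ gives $\E_te^{X_t}\le e^{6f_t(a)/a}$, and we apply
(\ref{eq:ville}).
\end{proof}

The following two links are deterministic. The first shows that learning the
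scale is cheap, however many orders of magnitude it passes through.

\begin{Lemma}\label{l3}
$\big[\sum z_t(a)\lesssim\sum z_t(\theta_t)\big]$
For all $T$, we have $\sum z_t(a)\le\sum z_t(\theta_t)+(m(a)+1)a$.
\end{Lemma}

\begin{proof}
The function $z_t$ is continuous on $[0,\infty)$ with derivative $d_t\ge0$, so
\[
\sum_{t\le T}\big(z_t(a)-z_t(\theta_t)\big)\le
\int_0^a\sum_{t\le T:\,\theta_t<y}d_t(y)\,dy .
\]
Given $y$, let $t$ be the last round in the inner sum. By (\ref{eq:theta}), the
earlier rounds contribute at most $m(y)\le m(a)$. Round $t$ contributes at
most $1$.
\end{proof}

\begin{Lemma}\label{l4}
$\big[\sum z_t(\theta_t)\lesssim\hat\ell^i_{1:T}\big]$
For all $T$, we have $\sum z_t(\theta_t)\le\hat\ell^i_{1:T}+\theta_T/w^i$.
\end{Lemma}

\begin{proof}
First, $\lambda(L,\theta)$ is nondecreasing in $\theta$. Indeed, let
$0<\theta<\theta'$ and $s=\theta/\theta'$. Replacing $\theta$ by $\theta'$ in
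(\ref{eq:bar}), with $\lambda$ unchanged, turns $u^j$ into
\[
\Big(\frac{1-s}{w^j}+\frac s{u^j}\Big)^{-1}\le(1-s)w^j+su^j .
\]
These terms are positive and sum to at most $1$, so (\ref{eq:test}) applies.

Second, we claim that
\begin{equation}\label{eq:step}
\lambda(\hat\ell_{1:t},\theta_t)\ge\lambda(\hat\ell_{<t},\theta_t)+z_t(\theta_t).
\end{equation}
This is trivial if $\theta_t=0$ or $x_t=0$. Otherwise we may assume $\theta_t=1$
by homogeneity. Drop the index $t$ and put $D^j=1/u^j\ge1$, $Z=\sum_j(u^j)^2$,
$y=\hat\ell^I$ and $z=z_t(1)\in(0,1)$. Raising $\lambda$ by $z$ keeps all
denominators positive and increases the sum in (\ref{eq:bar}) by
\[
\sum_j\Big(\frac1{D^j-z}-\frac1{D^j}\Big)=\sum_j\frac{(u^j)^2z}{1-u^jz}
\le Z\,\frac z{1-z}.
\]
Adding $y$ to coordinate $I$ then decreases the sum by
\[
\frac{y}{(D^I-z)(D^I-z+y)}\ge\frac{y}{D^I(D^I+y)}=Z\,\frac{p^Iy}{1+u^Iy}.
\]
The two right-hand sides are equal, because $1/y=p^I/x+w^I$ and $1/z=1/x+h$ give
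\[
\frac{1+u^Iy}{p^Iy}=\frac1x+\frac{w^I+u^I}{p^I}=\frac1x+h-1=\frac{1-z}z .
\]
Now (\ref{eq:test}) proves (\ref{eq:step}). By induction,
$\sum z_t(\theta_t)\le\lambda(\hat\ell_{1:T},\theta_T)$. This is at most
$\hat\ell^i_{1:T}+\theta_T/w^i$ by the definition of $\lambda$.
\end{proof}

The last link is the argument of Neu \cite{Neu}, stopped when the scale
exceeds $a$.

\begin{Lemma}\label{l5}
$\big[\hat\ell^i_{1:T}\lesssim\mu^i_{1:T}\big]$
We have $\E_t\hat\ell_t^i\le\mu_t^i$. With probability at least $1-\frac\delta3$,
$\hat\ell^i_{1:T}\le\mu^i_{1:T}+a\Lambda/w^i$ for all $T$ with $\theta_T\le a$.
\end{Lemma}

\begin{proof}
Let $v=\ell_t^i\one\{I_t=i\}/p_t^i$ and $\gamma=w^i/a$. Then $\hat\ell_t^i\le v$
and $\E_tv=\mu_t^i$. If $\theta_t\le a$, we have
$\gamma\hat\ell_t^i\le\gamma v/(1+\gamma v)\le\ln(1+\gamma v)$, and hence
$\E_te^{\gamma\hat\ell_t^i}\le e^{\gamma\mu_t^i}$. Apply (\ref{eq:ville}) to
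$Y_t=\gamma(\hat\ell_t^i-\mu_t^i)\one\{\theta_t\le a\}$.
\end{proof}

Putting the chain together gives our main result.

\begin{Theorem}[\SB\ against an adaptive adversary]\label{th:main}
Let $n$ be finite or infinite. Fix an expert $i$, $a>0$ and $\delta\in(0,1)$,
and let $\Lambda=\ln\frac3\delta$. Against any adversary, with probability at
least $1-\delta$,
\[
R_T^i\le a\Big(4m(a)+\frac{2\Lambda}{w^i}\Big)\qquad
\text{for all $T$ such that}\quad 6F_T(a)\le a\,(m(a)-\Lambda).
\]
\end{Theorem}

\begin{proof}
Assume that the events of Lemmas \ref{l1}, \ref{l2} and \ref{l5} occur, and take
such a $T$. By Lemma~\ref{l2}, $\sum d_t(a)\le X_{1:T}\le m(a)$, so
$\theta_T\le a$. In the order of (\ref{eq:chain}), the five additive terms are
at most $am(a)$, $am(a)$, $a(m(a)+1)$, $a/w^i$ and $a\Lambda/w^i$. Add them and
use $m(a)\ge1$ and $\Lambda\ge1$.
\end{proof}

Since the algorithm does not depend on $a$, we may optimize over it.

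\begin{Cor}\label{cor:K}
Let $m$ be constant. Assume $F_T\le\Phi$ a.s.\ for a deterministic nonincreasing
function $\Phi$, for instance that of an envelope, and let
$K(m)=\inf_{a>0}\{ma+\Phi(a)\}<\infty$. Then for each $i$,
\begin{align*}
(i)\quad&\max_{t\le T}R_t^i\le24\Big(2+\frac{\Lambda}{mw^i}\Big)K(m)
\quad\text{with probability at least $1-\delta$, if }m\ge2\Lambda,\\
(ii)\quad&\E R_T^i\le3\Big(1+\frac1{mw^i}\Big)K(m).
\end{align*}
\end{Cor}

\begin{proof}
$(i)$ Let $K'>K(m)$ and pick $a_0$ with $ma_0+\Phi(a_0)<K'$. Then $a=12K'/m$
exceeds $a_0$, so $6F_t(a)\le6K'=am/2\le a(m-\Lambda)$ for all $t\le T$. Apply
Theorem~\ref{th:main} and let $K'\downarrow K(m)$.

$(ii)$ Take any $a$ with $\Phi(a)<\infty$. The scale $\theta_T$ minimizes the
convex function $my+\sum_{s<T}g_s(y)$ over $y\ge0$. With Lemma~\ref{l2}, this
gives $m\E\theta_T\le ma+3\Phi(a)$. By Lemmas \ref{l3} and \ref{l4},
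$x_{1:T}\le\hat\ell^i_{1:T}+\theta_T/w^i+2ma+\sum g_t(a)$. Take expectations,
use Lemmas \ref{l2} and \ref{l5}, and minimize over $a$.
\end{proof}

For $m=2\Lambda$, the bound in $(i)$ is at most $60K(2\Lambda)/w^i$. For the
uniform prior on $n\ge2$ experts and $m=n\Lambda$, it equals $72K(n\Lambda)$.
Suppose that $\E_t(\ell_t^j)^\alpha\le\sigma_t^\alpha$ for all $t,j$, with constants
$\sigma_t$ and $\alpha\in[1,2]$. Since $\varphi_a(x)\le x^\alpha a^{1-\alpha}$, we
may take $\Phi(a)=a^{1-\alpha}\sum\sigma_t^\alpha$, which gives
\[
K(m)\le2m^{1-1/\alpha}\Big(\sum\sigma_t^\alpha\Big)^{1/\alpha}.
\]
For nonnegative losses, the rate of \cite{HDH} therefore holds with high
probability, and that of \cite{CZ1} holds without logarithmic factors. For
constants $B_t$, $V_T=\sum_{t\le T}B_t^2$ and $m=2\Lambda$, we obtain
\begin{equation}\label{eq:V}
R_T^i\le\frac{170}{w^i}\sqrt{\Lambda V_T}\qquad
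\text{with probability at least }1-\delta.
\end{equation}

The confidence level $\delta=T^{-2}$ of \cite{PH} is also reached without knowing
$T$. Use $m(a)=40\ln(e+a)$, and let $B_t=t^\beta$ for an unknown $\beta\ge0$. For
$T\ge2$, the level $a=\sqrt{V_T/\ln T}\ge T^{1/4}$ satisfies
$6F_T(a)/a+\Lambda\le10\ln T\le m(a)$. So Theorem~\ref{th:main} gives regret
$O(T^{1/2+\beta}\sqrt{\ln T}/w^i)$. The exponent $\frac78$ in
\cite[Cor.~12]{PH} becomes $\frac12$ for $\beta=0$ and $\frac9{16}$ for
$\beta=\frac1{16}$.

A more slowly growing $m$ covers all times at once. No envelope is needed here,
so the adversary may also choose the size of the losses adaptively.

\begin{Cor}\label{cor:any}
Let $\Lambda_a=\ln\frac3\delta+2\ln(2+\max\{0,\log_2a\})$ and $m(a)=2\Lambda_a$.
For each $i$, with probability at least $1-\delta$,
\[
R_T^i\le\frac{180}{w^i}\big(a\Lambda_a+F_T(a)\big)\qquad
\text{for all $T$ and all }a\ge1 .
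\]
Moreover, almost surely on the event $\{F_T(T/\ln\ln T)=o(T)\}$, we have
$\limsup_TR_T^i/T\le0$ for all $i$. In particular, \SB\ is asymptotically optimal
if $\sup_j\ell_t^j\le B_t$ for constants $B_t=o(\sqrt{t/\ln\ln t})$.
\end{Cor}

\begin{proof}
Let $\psi(a)=a\Lambda_a$. This function is strictly increasing, and
$\psi(2a)\le3\psi(a)$. For $k\ge0$, apply Theorem~\ref{th:main} at level $2^k$
with failure probability $\delta/(k+2)^2$. These probabilities sum to less than
$\delta$. Unless level $k$ fails, $6F_T(2^k)\le\psi(2^k)$ implies
$R_T^i\le10\psi(2^k)/w^i$. Given $T$ and $a\ge1$ with $F_T(a)<\infty$, let
$M=\max\{\psi(a),6F_T(a)\}$, and let $k\ge0$ be minimal with $\psi(2^k)\ge M$.
Then $2^k\ge a$, so $6F_T(2^k)\le M\le\psi(2^k)\le3M$. Hence $R_T^i\le30M/w^i$,
which proves the first claim.

By the Borel--Cantelli lemma, a.s.\ only finitely many levels fail for each $i$.
So the bound holds for all $T$ and all sufficiently large $a$. Take
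$a=\eps T/\ln\ln T$ with $\eps\in(0,1)$. Then $a\Lambda_a\sim2\eps T$ and
$F_T(a)\le F_T(T/\ln\ln T)/\eps$. Let $T\to\infty$ and then $\eps\to0$. The last
claim follows from $F_T(a)\le V_T/a$.
\end{proof}

\section{Lower Bounds and the Admissible Growth of Losses}\label{sec:lower}

We now show that the regret guarantees for different experts constrain each
other, whatever the envelope. The construction combines the expert-dependent
gaps of Lattimore \cite{Lattimore} with losses that are correlated across
experts, as in Gerchinovitz and Lattimore \cite{GL}. Both papers treat a
constant loss scale. Below, the gaps also depend on the size of the loss.

\begin{Theorem}[Lower bound for a given envelope]\label{th:lower}
Fix $T$, $\delta\le\frac1{16}$ and an envelope with $b=\max_{t\le T}\E B_t>0$,
and let $\Phi$ be as in (\ref{eq:K}). Suppose that for some numbers $r^i\ge0$, a
master guarantees $\Prob[R_T^i>r^i]\le\delta$ for each $i$ and each oblivious
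adversary with this envelope. Let $r=r^1+b$. If $S\not\ni1$ is a finite set of
experts, and $a^i>0$ satisfy $\Phi(a^i)\ge256\max\{r,r^i\}$ for $i\in S$, then
\[
\ln\tfrac1\delta\,\sum_{i\in S}a^i\le64r .
\]
\end{Theorem}

\begin{proof}
Let $\eps^j(x)=\frac18\min\{1,x/a^j\}$ for $j\in S$, and $\eps^j=0$ otherwise.
Put $\Delta_t^j=\E[B_t\eps^j(B_t)]$. For $i\in S$, the total
$G^i=\Delta^i_{1:T}=\Phi(a^i)/8$ is at least $32\max\{r,r^i\}$.

Before the game, the adversary draws independent uniform
$U_1,\ldots,U_T\in[0,1]$. In round $t$ a fresh copy of $B_t$ is drawn. In
scenario $1$, the losses are
\[
\ell_t^j=B_t\one\{U_t\le\tfrac12+\eps^j(B_t)\}.
\]
Scenario $i\in S$ differs only in that $\eps^i$ is replaced by $-\eps^i$. For
fixed $U$, these are oblivious adversaries with the given envelope, and they
use point masses if the $B_t$ are constants. The means $\mu_t^j$ are averages
over $B_t$ alone, which we denote by $\E_B$. The master's guarantee survives
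averaging over $U$. Let $\Prob^1$ and $\Prob^i$ be the resulting laws, and let
$C_t=\sum_{s\le t}\Delta_s^{I_s}$.

Under $\Prob^1$, the increments of $R_t^1$ lie in $[0,b]$, and $R_t^1-C_t$ is a
martingale when the $U_t$ are revealed one at a time. Let $\tau$ be the first
time with $R_t^1>r^1$, or $T$ if there is none. Then
$\E^1C_\tau=\E^1R^1_\tau\le r$. Since $\tau=T$ whenever $R_T^1\le r^1$, Markov's
inequality gives $\Prob^1[C_T>8r]\le\delta+\frac18\le\frac14$.

For $i\in S$ define
\[
Y^i=\sum_{t:\,I_t\ne i}
\E_B\big[B_t\one\{\tfrac12-\eps^i(B_t)<U_t\le\tfrac12\}\big],
\qquad A^i=\{C_T\le8r,\ Y^i>r^i\}.
\]
In scenario $i$ we have $R_T^i\ge Y^i$, so $\Prob^i[A^i]\le\delta$. Under
$\Prob^1$, the difference $Y^i-\sum_{t:I_t\ne i}\Delta_t^i$ is a sum of martingale
differences with variance at most $bG^i$. By Chebyshev's inequality, it is below
$-G^i/2$ with probability at most $4b/G^i\le\frac18$. If this does not happen
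and $C_T\le8r$, then $Y^i\ge G^i-8r-G^i/2\ge G^i/4>r^i$. Thus
$\Prob^1[A^i]\ge\frac12$.

To compare the two laws, keep the following record of the game. In round $t$,
write down $I_t$, and end the record if $C_t>8r$. Otherwise write down $B_t$,
together with $U_t$ if $I_t\ne i$, or with the value of the indicator in
$\ell_t^i$ if $I_t=i$. The record determines $A^i$ and the master's observations
until it ends. Only the indicators have different conditional laws in the two
scenarios. For $\eps=\eps^i(B_t)\le\frac18$, their relative entropy is
\[
2\eps\ln\frac{1+2\eps}{1-2\eps}\le16\eps^2\le\frac{2B_t\eps}{a^i}.
\]
Let $H^i$ be the relative entropy of the record's law under $\Prob^1$ with
respect to its law under $\Prob^i$. The chain rule gives
\[
\sum_{i\in S}a^iH^i\le2\,\E^1\sum_t\Delta_t^{I_t}\one\{C_t\le8r\}\le16r .
\]
On the other hand, the data processing inequality for $A^i$ gives
$H^i\ge\frac12\ln\frac1\delta-\ln2\ge\frac14\ln\frac1\delta$.
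\end{proof}

\begin{Cor}\label{cor:opt}
Let $\delta\le\frac1{16}$ and $\Lambda=\ln\frac3\delta$.

$(i)$ Fix $2\le n<\infty$, $T$ and any envelope. Let $\rho^*$ be the infimum of
all $\rho\ge0$ such that some master, which may know $T$ and the envelope,
guarantees $\Prob[R_T^i>\rho]\le\delta$ for each $i$ and each adversary with
this envelope. Then
\[
\tfrac1{896}K(n\Lambda)\le\rho^*\le72K(n\Lambda).
\]
The upper bound is met by \SB\ with uniform prior and $m=n\Lambda$, for all $T$
and all envelopes.

$(ii)$ Let $n=\infty$ and $c^i>0$, and let the $B_t$ be positive constants with
$\max_{t\le T}B_t=o(\sqrt{V_T})$. Some master guarantees
$\Prob[R_T^i>Cc^i\sqrt{V_T}]\le\delta$ for some constant $C>0$ and all $i,T$ if
and only if $\sum_i1/c^i<\infty$.
\end{Cor}

\begin{proof}
$(i)$ The upper bound is Corollary~\ref{cor:K}. For the lower bound we may assume
$b>0$. Let $\rho$ be achievable, and let all losses vanish except in one round
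$t$ with $\E B_t=b$. Some $i$ has $\Prob[I_t\ne i]\ge\frac12$. Giving this expert
loss $0$ and all others loss $B_t$ shows that $b\le\rho$.

If $\Phi(0+)\le512\rho$, then $K(n\Lambda)\le512\rho$. Otherwise there is an $a$
with $\Phi(a)=512\rho$, because $\Phi$ is continuous and tends to zero.
Theorem~\ref{th:lower} with $r\le2\rho$ gives $(n-1)a\ln\frac1\delta\le128\rho$.
Since $n\Lambda\le3(n-1)\ln\frac1\delta$, we get
$K(n\Lambda)\le384\rho+512\rho$.

$(ii)$ If the sum is finite, use (\ref{eq:V}) with $w^i\propto1/c^i$. Conversely,
absorb $C$ into the $c^i$, fix a finite $S\not\ni1$, and let $r^i=c^i\sqrt{V_T}$
and $a^i=\sqrt{V_T}/(256(2c^1+c^i))$. For large $T$ we have $r\le2r^1$ and
$a^i\ge b$ for $i\in S$, so $\Phi(a^i)=V_T/a^i=256(2r^1+r^i)$. By
Theorem~\ref{th:lower}, $\sum_{i\in S}1/(2c^1+c^i)\le2^{15}c^1$. As $S$ was
arbitrary, $c^i\to\infty$ and $\sum_i1/c^i<\infty$.
\end{proof}

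Part $(ii)$ shows that the factor $1/w^i$ in (\ref{eq:V}) has the right form.
As in \cite{PH}, the guarantees refer to one expert at a time. For $n$ experts
simultaneously, one replaces $\delta$ by $\delta/n$. The resulting logarithm
cannot be avoided against an adaptive adversary, even for $B_t\equiv1$
\cite{BCC}.

We next ask how fast the losses may grow at all. The answer is given by the
strong law of large numbers. Let $\xi_t$ be independent uniform signs. We use a
theorem of Montgomery-Smith \cite{MS}: there is a universal $c\ge1$ such that
for every finite real vector $v$ and every $s>0$,
\begin{equation}\label{eq:MS}
\Prob\Big[\sum_t\xi_tv_t\ge\frac{\kappa(v,s)}c\Big]\ge\frac{e^{-cs^2}}c,
\qquad\text{where }
\kappa(v,s)=\inf_{v=v'+v''}\{\|v'\|_1+s\|v''\|_2\}.
\end{equation}
For constants $B_t=v_t$, our $K$ is a variant of this interpolation functional.
Indeed, $\varphi_a(v_t)\le2|v_t'|+4(v_t'')^2/a$, as one sees by asking which of
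$|v_t'|,|v_t''|$ is larger. Optimizing over $a$ gives $K(s^2)\le4\kappa(v,s)$.

\begin{Theorem}[Admissible growth]\label{th:slln}
For any sequence of constants $B_t\ge0$, the following are equivalent. The
masters may depend on this sequence.
\begin{enumerate}
\item[$(i)$] $\frac1T\sum_{t\le T}\xi_tB_t\to0$ almost surely.
\item[$(ii)$] For every finite or countable expert class, some bandit master is
asymptotically optimal against every adaptive adversary with envelope $(B_t)$.
\item[$(iii)$] For two experts, some master with full information is
asymptotically optimal for every fixed sequence $\ell_t\in[0,B_t]^2$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Clearly $(ii)$ implies $(iii)$. Given $(iii)$, draw the signs in advance and let
the two losses be $B_t(1\pm\xi_t)/2$. Then $R_T^1+R_T^2=\sum_t\xi_t'B_t$, where
$\xi_t'=\pm\xi_t$ according to $I_t$. Since $\xi_t$ is independent of the past
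and of $I_t$, the $\xi_t'$ are again independent uniform signs. By Fubini's
theorem, $\limsup\frac1T\sum_t\xi_t'B_t\le0$ a.s., and symmetry gives $(i)$.

Now assume $(i)$. As in Prokhorov's treatment of the strong law, consider the
blocks $2^k\le t<2^{k+1}$, and let $S_k$ be the sum of $\xi_tB_t$ over block $k$.
The $S_k$ are independent and $S_k/2^k\to0$ a.s. Hence
$\sum_k\Prob[S_k>\eps2^k]<\infty$ for each $\eps>0$. By a diagonal argument,
there are positive $\eps_k\to0$ such that $q_k=\Prob[S_k>\eps_k2^k]+2^{-k}$ is
summable.

Let $\delta_k=3cq_k$, and consider $k$ so large that $\delta_k<1$. Put
$\Lambda_k=\ln(3/\delta_k)$ and $s_k^2=\Lambda_k/c$, so that
$e^{-cs_k^2}/c=q_k$. Let $v$ be the vector of the $B_t$ in block $k$, and let
$K_k$ be the function (\ref{eq:K}) for this block. Because
$\Prob[S_k>\eps_k2^k]<q_k$, inequality (\ref{eq:MS}) forces
$\kappa(v,s_k)\le c\eps_k2^k$. Therefore
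\[
K_k(2\Lambda_k)\le2cK_k(s_k^2)\le8c^2\eps_k2^k .
\]
Fix any prior and restart \SB\ in block $k$ with $m=2\Lambda_k$. In the finitely
many blocks with $\delta_k\ge1$, use $m=1$. By Corollary~\ref{cor:K} and the
Borel--Cantelli lemma, a.s.\ for all large $k$, the regret to expert $i$ on every
initial part of block $k$ is at most $480c^2\eps_k2^k/w^i$. Summing over the
blocks gives $(ii)$.
\end{proof}

For $B_t\sim\gamma\sqrt{t/\ln\ln t}$ with $\gamma>0$, Kolmogorov's law of the
iterated logarithm gives $\limsup\frac1T\sum_t\xi_tB_t=\gamma$ a.s. So no master
is asymptotically optimal, and the growth rate in Corollary~\ref{cor:any} is
sharp.

\section{Active Experts Problems with Periods of Unknown Length}
\label{sec:active}

In an active problem the environment reacts to the master, so the merit of an
expert may show only after it has been followed for a while. Poland and Hutter
\cite{PH} therefore hand over control for periods of prescribed, increasing
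length. One round of the master is then a period of single games, each with
loss in $[0,1]$. Here $\ell_t^j$ is the loss expert $j$ would incur if it
received period $t$ in the situation actually reached.

With \SB\ the lengths need not be prescribed. A period may last until the expert
gives up control, or until an episode of the environment ends. Let $N_t^j$ be
the possibly random length of period $t$ under expert $j$.

\begin{Cor}
Take any prior on a finite or countable expert class.

$(i)$ Let the lengths be constants $B_t$, and let $\tilde T=\sum_{t\le T}B_t$. For
each $i$, \SB\ with $m=2\Lambda$ satisfies
$R_T^i\le\frac{170}{w^i}(\Lambda\tilde T\max_{t\le T}B_t)^{1/2}$ with probability
at least $1-\delta$.

$(ii)$ Assume only that $\E_t[N_t^j\one\{N_t^j>y\}]\le\omega(y)$ for all $t,j,y$,
where $\omega$ is an unknown deterministic function with $\omega(y)\to0$ as
$y\to\infty$. Then \SB, tuned as in Corollary~\ref{cor:any}, is asymptotically
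optimal.
\end{Cor}

\begin{proof}
Part $(i)$ is (\ref{eq:V}) with $V_T\le\tilde T\max_tB_t$. In $(ii)$,
$\ell_t^j\le N_t^j$ gives $f_t(a)\le y^2/a+\omega(y)$ for every $y$. So
$F_T(T/\ln\ln T)=o(T)$, and Corollary~\ref{cor:any} applies.
\end{proof}

For the periods $B_t=\lfloor t^{1/16}\rfloor$ of \cite{PH} and fixed $\delta$,
part $(i)$ gives $O(\tilde T^{9/17}/w^i)$ in place of $O(\tilde T^{9/10})$. Both
parts apply to the universal class proposed there, which consists of the
programs of a universal (prefix) Turing machine with weights proportional to
$2^{-\mathrm{length}}$.

\section{Discussion}\label{sec:disc}

For finitely many experts and nonnegative losses, knowing the size of the losses
improves the minimax regret by at most a constant factor. Moreover, bandit
feedback, adaptive adversaries and infinitely many experts do not reduce the
growth of losses that can be tolerated. Nonnegativity matters for the first
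statement: for signed losses, adapting to unknown moments is known to have a
price \cite{Genalti}. We have not tried to optimize the constants.

Two questions remain open. For non-uniform priors, we proved that the factor
$1/w^i$ is optimal only under the condition of Corollary~\ref{cor:opt}$(ii)$. For
heavy tails, Theorem~\ref{th:lower} leaves room for a smaller power of $1/w^i$.
Also, the master in Theorem~\ref{th:slln} uses $(B_t)$ to choose its confidence
levels. Corollary~\ref{cor:any} needs no such knowledge, but does not cover
every irregular sequence that obeys the strong law. We do not know whether one
master can handle all of them.

\end{document}
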